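\documentclass[pdflatex,sn-mathphys-num]{sn-jnl}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{manyfoot}
\usepackage{algorithm}
\usepackage{algorithmic}

\theoremstyle{thmstyleone}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{thmstyletwo}
\newtheorem{remark}{Remark}
\theoremstyle{thmstylethree}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\RR}{\mathbb R}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Vol}{\operatorname{vol}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title[Connectedness Suffices]{Connectedness Suffices: Polynomial-Time Pareto Front Tracing from One Initial Point on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\abstract{We ask whether the entire Pareto front of two smooth nonconvex objectives on a compact manifold $\cM\subset\RR^n$ can be computed efficiently from one initial point and local derivatives. If one only assumes that every weighted sum has a unique nondegenerate minimizer, every randomized algorithm needs $e^{\Omega(n)}$ evaluations in the worst case. We show that such instances are fragile. We give a method that is correct whenever each weighted sum has a connected set of minimizers. After a random linear perturbation of norm at most $\sigma$, it spends $O(n^3\sigma^{-3/2}+\varepsilon^{-1/2})$ second-order evaluations in expectation on such problems to reach accuracy $\varepsilon$. No convexity, lower bound on a Hessian, or global solver is used. The exponent $3/2$ is optimal among methods with the same correctness guarantee. When connectedness survives small perturbations and the starting minimizer is well conditioned, we obtain a worst-case randomized polynomial-time approximation scheme for the unperturbed front, even in the presence of spurious local minima. For any fixed number of objectives, a variant covers the whole component of the weakly efficient set through the initial point in smoothed polynomial time.}

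\maketitle

\section{Introduction}\label{sec1}

The solution of a multiobjective optimization problem is a set of compromises, whose image in objective space is the Pareto front \cite{m99}. When the variables are unit vectors, orthonormal frames or subspaces, the feasible set is a compact Riemannian manifold \cite{am08}. Every geodesically convex function on such a manifold is locally constant, so convexity is not available. Descent methods such as \cite{bf12} return one Pareto critical point per run. Continuation methods \cite{h01,bd20,mk26} instead start from one solution and move along the solution set.

We consider the problem
\begin{equation}\label{bo}
\min_{x\in\cM}F(x):=(f_1(x),f_2(x))
\end{equation}
on a compact manifold $\cM\subset\RR^n$, together with its weighted sums
\begin{equation}\label{sp}
\varphi_t:=(1-t)f_1+tf_2,\qquad t\in[0,1].
\end{equation}
Liu, Absil and Chen \cite{lac26} asked whether the entire front of \eqref{bo} can be approximated efficiently from a single initial point. Their MPFA method computes anchor points by warm-started Newton iterations and joins them by Hermite interpolation. They prove convergence when each weighted sum has a unique global minimizer with invertible Hessian. The proof takes the anchors to be exact global minimizers and does not bound the work needed to find them.

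Complexity bounds for solution paths are known in the convex case \cite{nl18,lg23}. The closest nonconvex work is that of Chandrasekaran, Duff, Rodriguez and Shu \cite{cd25}. They show that a continuous selection of global minimizers implies hidden convexity. They also give a Riemannian path-tracking method, whose analysis uses quantitative derivative bounds and the convergence theory of gradient descent. It is natural to ask whether the topological property itself, namely that the minimizers do not jump, makes the front tractable.

In this paper we answer that question. Call \eqref{bo} \emph{jump-free} if every $\varphi_t$ has a connected set of global minimizers. This is weaker than uniqueness and allows singular Hessians. We perturb the problem by subtracting $\langle a,\cdot\rangle$ from each objective, with $a$ uniform in the ball of radius $\sigma$. We prove the following.
\begin{itemize}
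\item A deterministic method, the Pareto front sweep (PFS), approximates the entire global front of every jump-free problem from one initial point (Theorem~\ref{correct}). Its expected cost on jump-free perturbed problems is $O(n^3\sigma^{-3/2}+\varepsilon^{-1/2})$ evaluations (Theorem~\ref{smoothed}). The bound contains no condition number.

\item If a fixed fraction of the small perturbations are jump-free and the starting minimizer has quadratic growth, then the front of the \emph{unperturbed} problem can be approximated in randomized polynomial time (Theorem~\ref{worst}). In particular, if every linear function has a connected set of minimizers on $\cM$, then linear objectives can be optimized globally over $\cM$ from one fixed point (Corollary~\ref{family}).

\item With no hypothesis on minimizers and any fixed number of objectives, one weakly efficient point yields its whole component of the weakly efficient set in smoothed polynomial time (Theorem~\ref{component}). This includes the parts of the front that weighted sums miss.

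\item Under the hypotheses of \cite{lac26} alone, the worst-case cost is exponential in $n$ for every algorithm. Moreover, no method that is correct on all jump-free problems can improve the exponent $3/2$ (Theorem~\ref{lower}).
\end{itemize}

The perturbation model is the smoothed analysis of Spielman and Teng \cite{st04}. It has been applied to discrete Pareto sets \cite{br23} and to convex minimization \cite{cc26}. Using randomness to make a homotopy short is familiar from linear programming \cite{ks06} and polynomial systems \cite{bc11}. Our key estimate, Lemma~\ref{volume}, is in the spirit of the isolation lemma \cite{mv87} and uses Minty's change of variables \cite{m62}. It does not show that the path is well conditioned. It shows that the nearly optimal points are few enough to be searched exhaustively where Newton's method breaks down.

Section~\ref{sec2} fixes the setting. Section~\ref{sec3} describes PFS and proves its correctness. The upper bounds are in Section~\ref{sec4} and the lower bounds in Section~\ref{sec5}. Section~\ref{sec6} concludes.

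\section{Preliminaries}\label{sec2}

Norms and distances are Euclidean, and $B_\rho$ is the closed ball of radius $\rho$ about $0\in\RR^n$. A set is \emph{$\ell$-separated} if its points are at mutual distance at least $\ell$. We write $\preceq$ for the componentwise order and $\mathbf 1$ for the vector of ones.

Throughout, $\cM\subset B_1$ is a compact smooth submanifold without boundary. We fix a retraction $R$ \cite{am08}, so that $R_x(0)=x$ and $DR_x(0)$ is the identity of $T_x\cM$.

\begin{assumption}\label{ass}
There is $L\ge2$ such that, for every $x\in\cM$:
\begin{itemize}
\item[(i)] the maps $R_x$ and $f_i\circ R_x$ are $C^3$ on $\{\|v\|\le1/L\}$, and their derivatives of orders $0$ to $3$ have norm at most $L$ there;
\item[(ii)] every $y\in\cM$ with $\|y-x\|\le1/(2L)$ equals $R_x(v)$ for some $v$ with $\|v\|\le2\|y-x\|$.
\end{itemize}
\end{assumption}

By compactness, smooth data satisfy this for some $L$. On the sphere with $R_x(v)=(x+v)/\|x+v\|$, the conditions on $R$ hold with an absolute constant. The letters $C$ and $c$ denote positive constants such that $C$ and $1/c$ are bounded by polynomials in $L$. They do not depend on $n$.

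For $\|a\|\le1$ put $f_i^a:=f_i-\langle a,\cdot\rangle$, and define $F^a$ and $\varphi_t^a$ accordingly. The difference $u:=f_2-f_1$ does not depend on $a$, and $\varphi_t^a=f_1+tu-\langle a,\cdot\rangle$. Set
\[
V^a(t):=\min_{\cM}\varphi_t^a,\qquad
S^a(t,\alpha):=\{y\in\cM:\varphi_t^a(y)\le V^a(t)+\alpha\},\qquad S^a(t):=S^a(t,0).
\]
We drop the superscript when $a$ is fixed.

An \emph{evaluation} at $x$ returns the Taylor polynomials $q_{x,i}$ of degree two of $f_i^a\circ R_x$ at $0$. Running time is counted in the real-number model. Its unit operations include evaluations, applying $R$, finding a basis of $T_x\cM$, and extracting a real root of a univariate polynomial. In this model a quadratic can be minimized globally over a ball in polynomial time, by an eigendecomposition and the secular equation \cite{ms83}.

For a resolution $0<r\le1/(40L)$, define
\[
\eta:=L(20r)^3,\qquad \kappa:=512\,\eta/r^2 .
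\]
By Taylor's theorem, for $\|v\|,\|v'\|\le20r$,
\begin{equation}\label{model}
|q_{x,i}(v)-f_i^a(R_x(v))|\le\eta,\qquad
\tfrac12\|v-v'\|\le\|R_x(v)-R_x(v')\|\le2\|v-v'\|.
\end{equation}

\begin{definition}
A point $x\in\cM$ is \emph{weakly efficient} if no point of $\cM$ is strictly better in every objective. Problem \eqref{bo} is \emph{jump-free} if $S(t)$ is connected for every $t\in[0,1]$.
\end{definition}

In \cite{lac26} the minimizer is unique for all weights in a compact working interval. Taking the two extreme weighted sums as objectives gives a jump-free problem.

The next lemma says that weighted sums describe the entire front of a jump-free problem. Part (ii) is the hidden convexity phenomenon of \cite{cd25}; we include a short proof.

\begin{lemma}\label{convex}
Let \eqref{bo} be jump-free, and put $\Gamma_I:=\bigcup_{t\in I}S(t)$.
\begin{itemize}
\item[(i)] The set $\Gamma_I$ is connected for every closed interval $I\subset[0,1]$.
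\item[(ii)] If $z\in\RR^2$ satisfies $(1-t)z_1+tz_2\ge V(t)$ for all $t\in[0,1]$, then $F(y)\preceq z$ for some $y\in\Gamma_{[0,1]}$. Hence these inequalities describe $F(\cM)+\RR^2_+$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The graph $\{(t,y):t\in I,\ y\in S(t)\}$ is compact. Suppose it splits into two disjoint nonempty closed sets. Each fibre lies in one of them, so their projections disconnect $I$. Thus the graph is connected, and so is its projection $\Gamma_I$.

(ii) The two relatively closed sets $\{y\in\Gamma_{[0,1]}:f_i(y)\le z_i\}$, $i=1,2$, cover $\Gamma_{[0,1]}$. They contain $S(0)$ and $S(1)$, respectively. By (i), they meet.
\end{proof}

Consequently, knowing $V$ within $\varepsilon$ determines $F(\cM)+\RR_+^2$ up to a shift by $\pm\varepsilon\mathbf 1$.

\section{PFS Method}\label{sec3}

Algorithm~\ref{pfs} maintains a growing set $X$ of anchor points. Each anchor is evaluated once, and its two quadratic models are reused for all weights. From every anchor whose model is competitive, the method takes a trust-region step. It then searches a lattice in the eigenspace on which the model has small curvature. If that space is trivial, the only candidate is the trust-region Newton point, much as in the corrector of MPFA.

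\begin{algorithm}[htbp]
\caption{Pareto Front Sweep (PFS)}\label{pfs}
\begin{algorithmic}[1]
\STATE \textbf{Given:} a resolution $r$ and a finite set $X_0\subset\cM$, normally a single point.
\STATE Evaluate at each point of $X_0$. Set $X:=X_0$, $J:=\lceil2L/\eta\rceil$ and $t_j:=j/J$.
\FOR{$j=0,\ldots,J-1$}
\STATE For an anchor $x$, let $q_x:=(1-t_j)q_{x,1}+t_jq_{x,2}$, and let $v_x$ be a global minimizer of $q_x$ on $\{\|v\|\le6r\}$.
\STATE Choose $x\in X$ with the least $q_x(v_x)$. Set $V_j:=q_x(v_x)$ and $y_j:=R_x(v_x)$.
\FOR{each $x\in X$, including the anchors added during this loop}
\IF{$q_x(v_x)\le V_j+4\eta$}
\STATE Let $E_x$ be spanned by the eigenvectors of $\nabla^2q_x$ with eigenvalue below $\kappa$, and let $k:=\dim E_x$.
\FOR{each $e$ with $\|e\|\le13r$ in a cubic lattice of $E_x$ of mesh $r/(2\sqrt k)$ (only $e=0$ if $k=0$)}
\STATE Form the candidate $y:=R_x(v_x+e)$. If $\dist(y,X)>r$, add $y$ to $X$ and evaluate at $y$.
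\ENDFOR
\ENDIF
\ENDFOR
\ENDFOR
\RETURN $X$ and the pairs $(V_j,y_j)$.
\end{algorithmic}
\end{algorithm}

The added anchors are $r$-separated, so the algorithm terminates on every input. In this section we fix $a$ with $\|a\|\le1$, possibly $a=0$. We call an anchor \emph{active} in pass $j$ if it satisfies the test $q_x(v_x)\le V_j+4\eta$.

\begin{lemma}\label{local}
Suppose that $|V_j-V(t_j)|\le\eta$, and let $x$ be an anchor in pass $j$.
\begin{itemize}
\item[(i)] If $x$ is active, then $R_x(v_x+e)\in S(t_j,10^5\eta)$ for all $e\in E_x$ with $\|e\|\le13r$.
\item[(ii)] If $y\in S(t_j,2\eta)$ and $\|y-x\|\le3r$, then $x$ is active and one of its candidates is within $r$ of $y$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $q=q_x$, $H=\nabla^2q$ and $V=V(t_j)$. By \eqref{model},
\begin{equation}\label{floor}
q(v)\ge V-\eta\qquad\text{for }\|v\|\le20r.
\end{equation}

(i) Here $q(v_x)\le V+5\eta$. Using \eqref{floor} at $v_x-e$, we get
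\[
q(v_x+e)=2q(v_x)-q(v_x-e)+\langle He,e\rangle\le V+11\eta+169\cdot512\,\eta .
\]
The claim follows from \eqref{model}.

(ii) Write $y=R_x(v)$ with $\|v\|\le6r$. Then $q(v_x)\le q(v)\le V+3\eta\le V_j+4\eta$, so $x$ is active. Split $v-v_x=d_0+d_1$ with $d_0\in E_x$ and $d_1\perp E_x$. Since $q$ is quadratic and $\langle Hd_0,d_1\rangle=0$,
\[
\tfrac14\langle Hd_1,d_1\rangle=q(v_x)+q(v)-q(v_x+\tfrac12d_1)-q(v-\tfrac12d_1).
\]
By \eqref{floor} the right side is at most $8\eta$. Hence $\kappa\|d_1\|^2\le32\eta$, that is, $\|d_1\|\le r/4$.

The lattice has covering radius $r/4$, and $\|d_0\|\le12r$. So some lattice point $e$ with $\|e\|\le13r$ satisfies $\|v_x+e-v\|\le r/2$. Now apply \eqref{model}.
\end{proof}

\begin{theorem}\label{correct}
Suppose that Assumption~\ref{ass} holds, that $F^a$ is jump-free, and that some point of $S(0)$ is within $2r$ of $X_0$. Then the output of Algorithm~\ref{pfs} has the following properties.
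\begin{itemize}
\item[(i)] Every minimizer of every $\varphi_t$ is within $2r$ of $X$.
\item[(ii)] For every $j$ we have $|V_j-V(t_j)|\le\eta$. For $t\in[t_j,t_{j+1}]$,
\[
|V_j-V(t)|\le2\eta,\qquad \varphi_t(y_j)\le V(t)+4\eta .
\]
\end{itemize}
\end{theorem}

\begin{proof}
We show by induction that some point of $S(t_j)$ is within $2r$ of $X$ when pass $j$ begins. This holds for $j=0$. If it holds for $j$, then that point is $R_x(v)$ for an anchor $x$ and some $\|v\|\le6r$. So \eqref{model} gives $|V_j-V(t_j)|\le\eta$, and Lemma~\ref{local} applies.

Let $I=[t_j,t_{j+1}]$. Since $|u|\le2L$, we have $|\varphi_t-\varphi_{t_j}|\le\eta$ for $t\in I$. Together with \eqref{model}, this gives (ii) for this $j$. It also gives $\Gamma_I\subset S(t_j,2\eta)$.

At the end of the pass, every anchor has been processed and every candidate is within $r$ of $X$. By Lemma~\ref{local}(ii), for $y\in\Gamma_I$,
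\[
\dist(y,X)\le3r\quad\Longrightarrow\quad\dist(y,X)\le2r .
\]
The continuous function $\dist(\cdot,X)$ therefore omits $(2r,3r]$ on the connected set $\Gamma_I$. It takes a value at most $2r$, so it is at most $2r$ on all of $\Gamma_I$. Since $S(t_{j+1})\subset\Gamma_I$, this completes the induction and proves (i).
\end{proof}

\section{Complexity Analysis}\label{sec4}

By Lemma~\ref{local}(i), the added anchors form a separated set of nearly optimal points. We first bound the size of such sets, and then derive the smoothed and worst-case results. From now on, $a$ is uniform in $B_\sigma$, where $0<\sigma\le1$.

\begin{lemma}\label{volume}
Let $\cG\subset B_\sigma\times B_1$ be compact, with fibres $\cG_a:=\{y:(a,y)\in\cG\}$. Suppose that, for some $\theta\ge0$,
\begin{equation}\label{mono}
\langle a-a',y-y'\rangle\ge-\theta\qquad\text{for all }(a,y),(a',y')\in\cG .
\end{equation}
If $0<\rho\le1$ and $n^2\theta\le\sigma\rho^2$, then
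\[
W(a):=\frac{\Vol(\conv\cG_a+B_\rho)}{\Vol(B_\rho)}\qquad\text{satisfies}\qquad\mathbb E\,W\le5 .
\]
Moreover, every $2\rho$-separated subset of $\conv\cG_a$ has at most $W(a)$ points.
\end{lemma}

\begin{proof}
The left side of \eqref{mono} is affine in $y$ and in $y'$. We may therefore replace each fibre by its convex hull, which preserves compactness by Carath\'eodory's theorem.

Let $\Omega:=\{(a,z):z\in\cG_a+B_\rho\}$ and $s:=\sigma/(2n)$. The shear $(a,z)\mapsto(a+sz,z)$ preserves volume. Since $\|z\|\le2$ on $\Omega$, the first coordinate of the image lies in $B_{\sigma(1+1/n)}$.

Take two points $(a,z),(a',z')\in\Omega$ with $a+sz=a'+sz'$. Choose $y\in\cG_a$ and $y'\in\cG_{a'}$ within $\rho$ of $z$ and $z'$. With $D:=\|z-z'\|$, condition \eqref{mono} gives
\[
D(D-2\rho)\le\langle z-z',y-y'\rangle\le\theta/s\le2\rho^2/n .
\]
Hence $D\le2\rho(1+1/(2n))$. By the isodiametric inequality, a set of diameter $D$ has at most the volume of a ball of diameter $D$. Each fibre of the sheared set thus has volume at most $e^{1/2}\Vol(B_\rho)$. Fubini's theorem yields
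\[
\Vol(\Omega)\le e^{3/2}\Vol(B_\sigma)\Vol(B_\rho),
\]
so $\mathbb E\,W\le e^{3/2}<5$. The last statement holds because open balls of radius $\rho$ about $2\rho$-separated points are disjoint.
\end{proof}

\subsection{Jump-Free Problems}

Applying Lemma~\ref{volume} to each weight $t_j$ would give $O(1/\eta)$ anchors. We obtain the square root of this by grouping pairs $(t,y)$ according to the value of $t-u(y)$.

\begin{theorem}\label{smoothed}
Let Assumption~\ref{ass} hold, let $0<\varepsilon\le1$, and put $r:=c\min\{\sigma/n^2,\varepsilon^{1/3}\}$ with $c$ small enough. There is a random variable $P=P(a)\ge0$ with
\[
\mathbb E\,P\le C\bigl(n^3\sigma^{-3/2}+\varepsilon^{-1/2}\bigr)
\]
for which the following holds. Whenever $F^a$ is jump-free and $X_0$ is within $2r$ of a minimizer of $f_1^a$, Algorithm~\ref{pfs} finds $V^a(t)$ and a minimizer of $\varphi_t^a$, both to objective accuracy $\varepsilon$, for all $t\in[0,1]$. It makes at most $|X_0|+P$ evaluations and runs in time polynomial in $n$, $1/r$ and $|X_0|+P$.
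\end{theorem}

\begin{proof}
For small $c$ we have $4\eta\le\varepsilon$, so the accuracy follows from Theorem~\ref{correct}.

Put $\alpha:=10^5\eta$. Cover $[-2L,2L+1]$ by at most $C\eta^{-1/2}$ closed intervals $I$ of length $2\sqrt\eta$. For each of them define the compact set
\[
\cG^I:=\{(a,y)\in B_\sigma\times\cM:\ y\in S^a(t,\alpha)\text{ and }t-u(y)\in I\text{ for some }t\in[0,1]\}.
\]
Let $(a,y),(a',y')\in\cG^I$, with weights $t$ and $t'$. Adding the inequalities $\varphi_t^a(y)\le\varphi_t^a(y')+\alpha$ and $\varphi_{t'}^{a'}(y')\le\varphi_{t'}^{a'}(y)+\alpha$ gives
\[
\langle a-a',y-y'\rangle\ge(t-t')(u(y)-u(y'))-2\alpha .
\]
The two factors on the right differ by at most $2\sqrt\eta$, so their product is at least $-\eta$. Thus \eqref{mono} holds with $\theta=2\alpha+\eta$.

Take $\rho:=r/40$. Since $\theta\le Cr^3$, the condition $n^2\theta\le\sigma\rho^2$ follows from $r\le c\sigma/n^2$. Let $P$ be the sum over $I$ of the variables $W$ of Lemma~\ref{volume}. Then $\mathbb E\,P\le C\eta^{-1/2}\le Cr^{-3/2}$, which is the stated bound. Moreover,
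\begin{equation}\label{pack}
\text{every $(r/20)$-separated subset of }\textstyle\bigcup_tS^a(t,\alpha)\text{ has at most $P$ points.}
\end{equation}
By Theorem~\ref{correct}(ii) and Lemma~\ref{local}(i), the added anchors form such a set. This bounds the number of evaluations.

It remains to count the candidates of an active anchor $x$ with $k=\dim E_x\ge1$. The lattice cells about them are disjoint and lie in a $k$-dimensional ball of radius $14r$. The unit $k$-ball has volume at most $(2\pi e/k)^{k/2}$, so there are at most $(28\sqrt{2\pi e})^k\le116^k$ candidates.

On the other hand, the ball of radius $13r$ in $E_x$ contains an $(r/10)$-separated set of at least $130^k$ points. By \eqref{model} and Lemma~\ref{local}(i), its image under $e\mapsto R_x(v_x+e)$ is a set as in \eqref{pack}. Hence $x$ has at most $P$ candidates, and they can be listed coordinate by coordinate. The total time is at most $n^{O(1)}J(|X_0|+P)^3$.
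\end{proof}

\begin{remark}
For almost every $a$, being jump-free is also necessary for the graph $\{(t,y):y\in S^a(t)\}$ to be connected. Indeed, the concave function $a\mapsto V^a(t)$ is differentiable almost everywhere, so almost surely $S^a(t)$ is a point for every rational $t$. If the graph is connected, then so is its part between any two rational weights. Each fibre is a decreasing intersection of such compact connected sets, and is therefore connected.
\end{remark}

In the next theorem the perturbation is drawn by the algorithm, and the conclusion concerns the original problem. The function $f_0$ supplies the initial point. It may be $f_1$ itself or an auxiliary objective.

\begin{theorem}\label{worst}
Let $f_0,f_1,f_2$ satisfy Assumption~\ref{ass}, and let $x_0\in\cM$ be a given point with
\begin{equation}\label{growth}
f_0(y)\ge f_0(x_0)+\|y-x_0\|^2/L\qquad\text{for all }y\in\cM .
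\end{equation}
Let $0<\sigma\le c$ and $0<\delta<1$. Suppose that, with probability at least $p$, both $(f_0^a,f_1^a)$ and $(f_1^a,f_2^a)$ are jump-free. Then a randomized algorithm makes at most $Cn^3\sigma^{-3/2}/\delta$ evaluations, runs in time polynomial in $n,L,1/\sigma,1/\delta$, and with probability at least $p-\delta$ returns a set $X\subset\cM$ such that
\begin{equation}\label{dominate}
\text{for every }y\in\cM\text{ there is }x\in X\text{ with }F(x)\preceq F(y)+3\sigma\mathbf 1 .
\end{equation}
\end{theorem}

\begin{proof}
Draw $a$ and put $r:=c\sigma/n^2$. By \eqref{growth}, a minimizer of $f_0^a$ is within $L\sigma$ of $x_0$. It therefore equals $R_{x_0}(v^*)$ with $\|v^*\|\le2L\sigma$. Also by \eqref{growth}, the Hessian of $f_0\circ R_{x_0}$ at $0$ is at least $2/L$.

For small $\sigma$, the Hessian of $f_0^a\circ R_{x_0}$ then lies between $1/L$ and $2L$ on $\{\|v\|\le4L\sigma\}$. Gradient descent from $0$ with step $1/(2L)$ stays in this ball and contracts to $v^*$. After $C\log(1/r)$ evaluations it gives a point within $2r$ of the minimizer.

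Run PFS on $(f_0^a,f_1^a)$ from this point. If that pair is jump-free, Theorem~\ref{correct}(i) shows that the resulting anchors are within $2r$ of a minimizer of $f_1^a$. Use them as $X_0$ for a second run, on $(f_1^a,f_2^a)$. Abort if the number of anchors, or of candidates of one anchor in one pass, exceeds $Cn^3\sigma^{-3/2}/\delta$. By Theorem~\ref{smoothed} with $\varepsilon=1$, its proof, and Markov's inequality, with probability at least $p-\delta$ both pairs are jump-free and no abort occurs.

In that event let $y\in\cM$. Lemma~\ref{convex}(ii) gives a minimizer $y^*$ of some $\varphi_t^a$ with $F^a(y^*)\preceq F^a(y)$. Theorem~\ref{correct}(i) gives an anchor $x$ within $2r$ of $y^*$. Hence $F(x)\preceq F(y)+(2\sigma+8Lr)\mathbf 1$, which implies \eqref{dominate}.
\end{proof}

\begin{corollary}\label{family}
Let $x_0$ be a point of $\cM$ of largest norm. Let $\mathcal F$ be a convex set of functions that satisfy Assumption~\ref{ass}, and suppose that it contains $-\langle x_0,\cdot\rangle$. Suppose that $f-\langle a,\cdot\rangle$ has a connected set of minimizers for all $f\in\mathcal F$ and $\|a\|\le1$.

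Then for every pair $f_1,f_2\in\mathcal F$ and every $\varepsilon\in(0,1]$, a randomized algorithm started at $x_0$ returns, with probability at least $3/4$, a set that satisfies \eqref{dominate} with $\varepsilon$ in place of $3\sigma$. It uses at most $Cn^3\varepsilon^{-3/2}$ evaluations and time polynomial in $n,L,1/\varepsilon$.
\end{corollary}

\begin{proof}
Since $\|y\|\le\|x_0\|$, we have $\langle x_0,x_0-y\rangle\ge\frac12\|y-x_0\|^2$. Apply Theorem~\ref{worst} with $f_0=-\langle x_0,\cdot\rangle$, $\sigma=c\varepsilon$, $p=1$ and $\delta=1/4$.
\end{proof}

\begin{remark}
If every linear function has a connected set of minimizers on $\cM$, the corollary applies to all linear objectives of norm at most one. Any finite-dimensional space of smooth objectives that embeds $\cM$ becomes linear in that embedding. Trace objectives on a Grassmann manifold are an example.

The hypothesis does not exclude spurious local minima. Take a smooth convex body in $\RR^n$, $n\ge3$, whose only proper face other than a point is a flat $(n-1)$-dimensional disc. Push the interior of the disc smoothly into the interior of the body. On the resulting hypersurface, each nonzero linear function is minimized at one point or on the rim of the disc. The dent can nevertheless contain any number of strict local minima.
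\end{remark}

\subsection{Arbitrary Components and More Objectives}

We now drop the jump-free hypothesis and allow $m$ objectives. An algorithm can then no longer tell which explored points are globally efficient. We deal with this by giving each cell of objective space a list of bounded capacity. Lists far from the front may fill up harmlessly, and Lemma~\ref{volume} shows that those on the front do not. Related devices are the box coverings of \cite{ds05} and the archives of \cite{lt02}.

We use a theorem of Grigoriev and Pasechnik \cite{gp05}: given $k$ real polynomials of degree at most two in $d$ variables, one can decide whether they have a common real zero, and compute one if so, in $d^{O(k)}$ operations. Squared slack variables extend this to weak inequalities.

\begin{theorem}\label{component}
Fix $m$, and let $F=(f_1,\ldots,f_m)$ satisfy Assumption~\ref{ass}. Let $0<\delta<1$ and $0<r\le c\sigma/n^4$. There is a deterministic algorithm that takes a point $x_0\in\cM$, evaluates $F^a$, and returns a finite set $X$ in time polynomial in $n,L,1/r,1/\delta$. With probability at least $1-\delta$, the following holds for every weakly efficient point $x_0$ of $F^a$: the whole connected component of the weakly efficient set that contains $x_0$ is within $2r$ of $X$.
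\end{theorem}

\begin{proof}
Cover $[-L-1,L+1]^m$ by $N\le(C/\eta)^m$ closed cubes of side $\eta$, and label each by its upper corner $w$. Put $\Lambda:=\lceil5N/\delta\rceil$. Each cube has a list $X_w$, initially empty, and $X$ consists of $x_0$ and all the lists.

\emph{The algorithm.} For each $x\in X$, including points added later, and for each $w$, consider
\[
Z:=\{v\in T_x\cM:\ \|v\|\le6r,\ q_{x,i}(v)\le w_i+\eta\text{ for all }i\}.
\]
If $Z$ is nonempty, choose $z_0\in Z$. Then choose $z_1,z_2,\ldots\in Z$, each at distance at least $r/8$ from the affine hull of its predecessors, for as long as possible. Abandon the pair $(x,w)$ if an index $k$ with $2^k\ge\Lambda$ is reached.

Otherwise $Z$ is within $r/8$ of an affine space of dimension $k$, where $2^k<\Lambda$. In that space take the points within $13r$ of $z_0$ of a cubic lattice through $z_0$ with covering radius $r/8$. As in the proof of Theorem~\ref{smoothed}, there are at most $256^k<\Lambda^8$ of them. For each, select a point of $Z$ within $r/4$ of it, if there is one. Every point of $Z$ is then within $r/2$ of a selected point.

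For each selected $v$, add $R_x(v)$ to $X_w$ if $|X_w|<\Lambda$ and $\dist(R_x(v),X_w)>r$. Each choice above solves a system of at most $m+2$ quadratic inequalities. Since $|X|\le1+N\Lambda$, the running time is polynomial.

\emph{A good event.} Let $\cG^w_a$ be the set of points at which $\Phi_w^a:=\max_i(f_i-w_i)-\langle a,\cdot\rangle$ is within $3\eta$ of its minimum. Adding two such inequalities gives \eqref{mono} with $\theta=6\eta$. Take $\rho:=r/(128n)$. Our bound on $r$ gives $n^2\theta\le\sigma\rho^2$. By Lemma~\ref{volume} and Markov's inequality, with probability at least $1-\delta$ no set $\conv\cG_a^w$ contains $\Lambda$ points that are $2\rho$-separated. Assume this from now on.

\emph{Cubes on the front.} Let the cube $w$ contain the value of a weakly efficient point. Then $\min\Phi_w^a\ge-\eta$. By \eqref{model}, $\Phi_w^a\le2\eta$ on $R_x(Z)$ for every $x$, so $R_x(Z)\subset\cG_a^w$. In particular, $X_w$ never reaches $\Lambda$ points.

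Nor is $(x,w)$ ever abandoned. The simplex with vertices $z_0,\ldots,z_k$ has $k$-volume at least $(r/(8n))^k$, while a $k$-ball of radius $4\rho$ has volume at most $(8\rho)^k$. So the simplex contains $2^k$ points that are $4\rho$-separated. Since $\|R_x(z_i)-x-z_i\|\le18Lr^2\le\rho$, the same convex combinations of the points $R_x(z_i)$ are $2\rho$-separated. They lie in $\conv\cG_a^w$, so $2^k<\Lambda$.

\emph{Conclusion.} Let $y$ be weakly efficient and within $3r$ of some $x\in X$. Choose a cube $w$ that contains $F^a(y)$. By \eqref{model}, $y\in R_x(Z)$, and the preceding paragraphs give $\dist(y,X_w)\le2r$. Thus $\dist(\cdot,X)$ omits $(2r,3r]$ on the weakly efficient set. It vanishes at $x_0$, so it is at most $2r$ on the component of $x_0$.
\end{proof}

\section{Lower Bounds}\label{sec5}

In this section $\cM=\mathbb S^{n-1}$, all constants are absolute, and an evaluation may return the whole germ of the objectives at the query point. We consider an easier task than approximating the front. The algorithm is given the minimizer of the first objective. It \emph{succeeds} if it returns one point at which the second objective is within $1/4$ of its minimum.

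\begin{theorem}\label{lower}
There are constants $L_0,C,c>0$ with the following property. For all integers $n,N$ with $C\le N\le e^{cn}$, there is a family $\mathcal H$ of smooth problems that satisfy Assumption~\ref{ass} with $L=L_0$. For $F\in\mathcal H$ and $\|a\|\le cN^{-2}$, every $\varphi_t^a$ has a unique minimizer, with positive definite Hessian. Furthermore:
\begin{itemize}
\item[(i)] A randomized algorithm that succeeds with probability at least $1/2$ on each $F\in\mathcal H$ makes at least $cN$ evaluations in the worst case.
\item[(ii)] Suppose that an algorithm never fails on jump-free problems that satisfy Assumption~\ref{ass} with $L=L_0$. Then it makes at least $cN^3$ evaluations on $F^a$, for every $F\in\mathcal H$ and every $\|a\|\le cN^{-2}$.
\end{itemize}
\end{theorem}

With $N=\lfloor e^{cn}\rfloor$, part (i) gives an exponential bound under the hypotheses of \cite{lac26}. With $N$ of order $\sigma^{-1/2}$ and $n$ of order $\log(1/\sigma)$, part (ii) matches Theorem~\ref{smoothed} at constant accuracy up to a factor $O(\log^3(1/\sigma))$. Part (i) adapts the hidden-path arguments of \cite{a83,cd20}. Part (ii) shows that the path can be diverted through any sufficiently large gap between evaluations.

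\begin{proof}
We use the following standard estimate \cite{b97}. If $p$ is uniform on the unit sphere of a $d$-dimensional subspace and $\|y\|\le1$, then
\begin{equation}\label{cap}
\Pr(\langle y,p\rangle\ge\tau)\le e^{-d\tau^2/2}\qquad(0\le\tau<1).
\end{equation}

\emph{Step 1: a long tube.} Let $\beta_0(s)=\exp(-1/(4-s^2))$ for $|s|<2$ and $\beta_0(s)=0$ otherwise. Put $\beta(s):=\beta_0(s)/(\sum_{i\in\mathbb Z}\beta_0(s-i)^2)^{1/2}$. Draw unit vectors $p_{-4},\ldots,p_{N+4}$, each uniformly among those orthogonal to its (at most) nine immediate predecessors. Define the spherical curve
\[
\gamma(s):=\sum_i\beta(s-i)p_i,\qquad -3\le s\le N+3 .
\]
At most four coefficients are nonzero, and they sum to at most $2$. Call the sequence \emph{good} if $|\langle p_i,p_j\rangle|\le1/8$ for $i\ne j$. By \eqref{cap}, this fails with probability at most $CN^2e^{-n/128}$.

On any interval of length $6$, the curve is congruent to the corresponding piece of the curve built from an orthonormal sequence. That curve is regular and injective. Indeed, $\beta(s-i)/\beta(s-i-1)$ has negative derivative where both terms are positive, by strict log-concavity of $\beta_0$. For a good sequence we also have $\|\gamma(s)-\gamma(s')\|\ge1$ when $|s-s'|\ge4$. Hence the derivatives of $\gamma$ are bounded, and $\|\gamma(s)-\gamma(s')\|\ge c\min\{1,|s-s'|\}$, with constants independent of $n$ and $N$.

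Let $T=\gamma'/\|\gamma'\|$. Let $O(s):\RR^{n-2}\to\{\gamma(s),T(s)\}^\perp$ be a parallel isometric frame, that is, a solution of $O'=-T(T')^\top O$. The preceding bounds give a tubular neighborhood of uniform size. More precisely, for an absolute $\rho\in(0,1/10)$, the map
\[
z=(s,\xi)\longmapsto\sqrt{1-\|\xi\|^2}\,\gamma(s)+O(s)\xi
\]
is a diffeomorphism from $(-3,N+3)\times\{\|\xi\|<3\rho\}$ onto an open subset of $\mathbb S^{n-1}$. Its derivatives of orders one to three, and those of its inverse, are bounded by an absolute constant. We use $z$ as a coordinate on this tube.

\emph{Step 2: the objectives.} Let $U:=[-1,N+1]\times\{\|\xi\|\le\rho\}$. Take a smooth cutoff $\chi(s,\|\xi\|)\in[0,1]$ with bounded derivatives. It equals $1$ on $U$ and is supported in $[-2,N+2]\times\{\|\xi\|\le2\rho\}$. With $\lambda:=N^{-2}$, put
\[
f_1:=\tfrac12\chi\lambda\|z\|^2+1-\chi,\qquad u:=-\chi s/N,\qquad f_2:=f_1+u .
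\]
The family $\mathcal H$ consists of these problems, for all good sequences. With $z_t:=(tN,0)$,
\[
\varphi_t+\tfrac12t^2=\tfrac12\chi\lambda\|z-z_t\|^2+(1-\chi)(1+\tfrac12t^2).
\]
Let $\|a\|\le c\lambda$. Then $\varphi_t^a\ge V^a(t)+\lambda\rho^2/4$ outside $U$. On the convex set $U$, the coordinate Hessian of $\varphi_t^a$ lies between $\lambda/2$ and $2\lambda$, and the third derivative is at most $\lambda$. So $\varphi_t^a$ has a unique, nondegenerate minimizer $z(t)$. It is continuous in $t$ and within $\rho/4$ of $z_t$.

\emph{Step 3: proof of (i).} Fix the random choices of the algorithm. Count its output as a last query, and suppose that it makes $k_0\le N/30$ queries.

We simulate the algorithm as follows. If the $k$th query $y_k$ lies in the part $s<5k+2$ of the tube, return the germ defined in Step 2. Otherwise return the constant germ $(1,1)$. This answer depends only on the $p_i$ with $i\le5k+5$; if these are not good, answer arbitrarily. The initial point is $\gamma(0)$, so by induction $y_k$ depends only on the $p_i$ with $i\le5k$.

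By \eqref{cap}, with probability at least $1-CN^2e^{-n/128}\ge3/4$ the sequence is good and
\[
\langle y_k,p_i\rangle<1/4\qquad\text{for all }k\le k_0\text{ and }i>5k .
\]
A point $y$ of the tube with coordinate $s$ has $\langle y,\gamma(s)\rangle>1/2$. Hence $\langle y,p_i\rangle>1/4$ for some $i$ with $|i-s|<2$. On the above event, $y_k$ therefore lies outside the tube or has $s<5k+2$, so all simulated answers are true.

The output then satisfies $f_2\ge-(5k_0+2)/N>-1/4$, whereas $\min f_2=-1/2$. Conditionally on a good sequence, the probability of success is at most $1/3$. Averaging over the random choices of the algorithm proves (i).

\emph{Step 4: a gap and an empty cone.} For (ii), fix $F$, $a$ and a run of the algorithm on $F^a$. Let $Y$ consist of the queries and the output, and suppose that $|Y|\le cN^3$. We construct a jump-free problem on which the same run occurs and fails.

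For $t\in[1/3,2/3]$, the $s$-coordinate of $z(t)$ fills an interval of length at least $N/3-1$. This exceeds $4\lambda|Y|$. Hence there is $\bar t\in[1/3,2/3]$ such that no point of $Y$ is within coordinate distance $2\lambda$ of $\bar z:=z(\bar t)$. Write $d:=\|z-\bar z\|$.

By \eqref{cap} there is a unit vector $p'\in\RR^{n-2}$ with $\langle(0,p'),z-\bar z\rangle\le d/10$ at all points of $Y$ in the tube. Put $p:=(1,p')/\sqrt2$ and
\begin{align*}
K&:=\{d\le\rho/2,\ \langle p,z-\bar z\rangle\ge0.8\,d\},\\
K'&:=\{d\le\rho/4,\ \langle p,z-\bar z\rangle\ge0.9\,d\}.
\end{align*}
Both sets lie in $U$. Since $1.1/\sqrt2<0.8$, the set $K$ misses $Y$. Since $0.8\sqrt2>1$, the coordinate $s$ on $K$ is at least that of $\bar z$. Thus $u\le u(\bar z)$ on $K$.

\emph{Step 5: diverting the path.} Let $\psi:=\varphi_{\bar t}^a-V^a(\bar t)$. On $U$ we have $\lambda d^2/4\le\psi\le\lambda d^2$. Fix a smooth convex function $g$ that equals $1/2$ on $[0,1/4]$, is strictly increasing afterwards, and satisfies $g(\tau)=\tau$ for $\tau\ge3/4$. Set
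\[
\psi_1:=\lambda^3g(\psi/\lambda^3).
\]
Then $\psi\le\psi_1\le\psi+\lambda^3$, and $\psi_1=\psi$ outside $\{d\le2\lambda\}$. The function $\psi_1$ is convex on $U$. It attains its minimum $\lambda^3/2$ on a convex set $A\supset\{d\le\lambda/2\}$. The chain rule and Step 2 give
\begin{equation}\label{scale}
\|D^k(\psi_1-\lambda^3/2)\|\le Cd^{3-k}\qquad(d\le\rho/2,\ 0\le k\le3).
\end{equation}

Choose $\zeta\in[0,1]$, smooth away from $\bar z$, equal to $1$ outside $K$, vanishing exactly on $K'$, and with $\|D^k\zeta\|\le Cd^{-k}$. One minus the product of an angular and a radial cutoff will do. Choose a smooth bump $b\in[0,1]$ with bounded derivatives that is supported in $K'$ and equals $1$ at exactly one point $z^*$. Define
\begin{gather*}
\psi_2:=\lambda^3/2+\zeta\cdot(\psi_1-\lambda^3/2),\qquad \hat u:=(1-b)u-4b,\\
\hat\varphi_t:=V^a(\bar t)+\psi_2+(t-\bar t)\hat u .
\end{gather*}
These functions are smooth, because $\psi_2$ is constant near $\bar z$. By \eqref{scale}, $\hat F:=(\hat\varphi_0,\hat\varphi_1)$ satisfies Assumption~\ref{ass} with an absolute constant. We take $L_0$ large enough for $F$, $F^a$ and $\hat F$. The problems $\hat F$ and $F^a$ agree outside the closed set $K\cup\{d\le2\lambda\}$, which misses $Y$.

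We check that $\hat F$ is jump-free. Since $u\ge-2$, we have $\hat u\le u$, and $z^*$ is the unique minimizer of $\hat u$.
\begin{itemize}
\item For $t>\bar t$, the point $z^*$ minimizes both $\psi_2$ and $\hat u$. It is the unique minimizer of $\hat\varphi_t$.
\item For $t=\bar t$, the set of minimizers is $A\cup K'$, which is connected.
\item For $t<\bar t$, put $h:=V^a(\bar t)+\psi_1+(t-\bar t)u$. Both $h$ and $\hat\varphi_t$ are at least $h(\bar z)$ on $K$. They coincide outside $K$, and are smaller than $h(\bar z)$ at the point $\bar z-(\lambda/2,0)\in A\setminus K$. So they have the same minimizers. Since $|h-\varphi_t^a|\le\lambda^3$, these lie in $U$, where $h$ is convex. They thus form a convex set.
\end{itemize}

For $t=0$ we have $h\ge\varphi_0^a$ with equality at $z(0)$, so the initial point is unchanged. The same run therefore occurs on $\hat F$. Its output $y$ has $\hat\varphi_1(y)=f_2^a(y)\ge-1/2-\|a\|$, while
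\[
\min\hat\varphi_1=V^a(\bar t)+\lambda^3/2-4(1-\bar t)\le-1 .
\]
The algorithm fails on $\hat F$. This contradiction proves (ii).
\end{proof}

\section{Conclusions}\label{sec6}

Unique nondegenerate minimizers do not by themselves make a Pareto front computable in polynomial time from one initial point. Connected sets of minimizers do, once the problem is slightly perturbed or the property is stable under perturbation. For methods that are correct on every jump-free problem, the smoothed number of evaluations at constant accuracy is $\sigma^{-3/2}$, up to a factor $O(n^3)$, in every dimension $n\ge C\log(1/\sigma)$.

The results have limits. A perturbation may create jumps, and then we guarantee only the component that contains the initial point. For methods that may fail with small probability, our lower bound is only of order $\sigma^{-1/2}$. The constants have not been optimized, and we report no numerical experiments.

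\begin{thebibliography}{99}

\bibitem{m99} K. Miettinen, \emph{Nonlinear Multiobjective Optimization}. Kluwer, 1999.

\bibitem{am08} P.-A. Absil, R. Mahony, R. Sepulchre, \emph{Optimization Algorithms on Matrix Manifolds}. Princeton University Press, 2008.

\bibitem{bf12} G. C. Bento, O. P. Ferreira, P. R. Oliveira, Unconstrained steepest descent method for multicriteria optimization on Riemannian manifolds. \emph{J. Optim. Theory Appl.} 154 (2012).

\bibitem{h01} C. Hillermeier, \emph{Nonlinear Multiobjective Optimization: A Generalized Homotopy Approach}. Birkh\"auser, 2001.

\bibitem{bd20} M. Bolten, O. T. Doganay, H. Gottschalk, K. Klamroth, Tracing locally Pareto optimal points by numerical integration. arXiv:2004.10820.

\bibitem{mk26} A. Manoj, M. E. Kavousanakis, S. Liu, I. G. Kevrekidis, Singularities in multi-objective optimization and their crossing during continuation. arXiv:2607.02803.

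\bibitem{lac26} K. Liu, P.-A. Absil, J. Chen, MPFA: A Pareto front approximation method for Riemannian bi-objective optimization. arXiv:2609.09857.

\bibitem{nl18} E. Ndiaye, T. Le, O. Fercoq, J. Salmon, I. Takeuchi, Safe grid search with optimal complexity. arXiv:1810.05471.

\bibitem{lg23} H. Liu, P. Grigas, New methods for parametric optimization via differential equations. arXiv:2306.08812.

\bibitem{cd25} V. Chandrasekaran, T. Duff, J. I. Rodriguez, K. Shu, Lagrangian dual sections: a topological perspective on hidden convexity. arXiv:2510.06112.

\bibitem{st04} D. A. Spielman, S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM} 51 (2004).

\bibitem{br23} R. Beier, H. R\"oglin, C. R\"osner, B. V\"ocking, The smoothed number of Pareto-optimal solutions in bicriteria integer optimization. \emph{Math. Program.} 200 (2023).

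\bibitem{cc26} D. Cortild, C. Cartis, From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282.

\bibitem{ks06} J. A. Kelner, D. A. Spielman, A randomized polynomial-time simplex algorithm for linear programming. \emph{Proc. STOC}, 2006.

\bibitem{bc11} P. B\"urgisser, F. Cucker, On a problem posed by Steve Smale. \emph{Ann. of Math.} 174 (2011).

\bibitem{mv87} K. Mulmuley, U. V. Vazirani, V. V. Vazirani, Matching is as easy as matrix inversion. \emph{Combinatorica} 7 (1987).

\bibitem{m62} G. J. Minty, Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.} 29 (1962).

\bibitem{ms83} J. J. Mor\'e, D. C. Sorensen, Computing a trust region step. \emph{SIAM J. Sci. Stat. Comput.} 4 (1983).

\bibitem{ds05} M. Dellnitz, O. Sch\"utze, T. Hestermeyer, Covering Pareto sets by multilevel subdivision techniques. \emph{J. Optim. Theory Appl.} 124 (2005).

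\bibitem{lt02} M. Laumanns, L. Thiele, K. Deb, E. Zitzler, Combining convergence and diversity in evolutionary multiobjective optimization. \emph{Evol. Comput.} 10 (2002).

\bibitem{gp05} D. Grigoriev, D. V. Pasechnik, Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. \emph{Comput. Complexity} 14 (2005).

\bibitem{a83} D. Aldous, Minimization algorithms and random walk on the $d$-cube. \emph{Ann. Probab.} 11 (1983).

\bibitem{cd20} Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I. \emph{Math. Program.} 184 (2020).

\bibitem{b97} K. Ball, An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, Cambridge University Press, 1997.

\end{thebibliography}

\end{document}
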